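\documentclass[letterpaper, 10 pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\longthmtitle}[1]{\mbox{} \emph{(#1):}}
\newcommand{\oprocend}{\hfill$\bullet$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{An Exact Damping Threshold for Linear Power Networks under Independently Varying Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

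\begin{document}
\maketitle

\begin{abstract}
In a grid with many converter-interfaced resources, inertia can change abruptly and independently at different buses. Suitable invariant controllers are known to withstand such changes. This paper determines how much damping they need. We consider linear swing dynamics with symmetric, positive semidefinite closed-loop coupling and local damping, and let the ratio of inertia to damping at each node vary arbitrarily in a common interval $(0,\tau]$. We prove that the network is uniformly exponentially stable if and only if, at maximum inertia, every oscillatory mode has damping ratio above $1/(2\sqrt{\kappa})\approx 0.2865$. The constant $\kappa\approx 3.0448$ solves an explicit equation and is the same for every size and topology. For the same class of signals, a common quadratic Lyapunov function requires damping ratio above $1/2$. For fixed $\tau$, our criterion is a linear matrix inequality in the gains. For lossless AC power flow, the same threshold governs local stability. With restoring angle feedback, a damping ratio above $1/(2\sqrt{2})$ makes the frequency deviations and power mismatches vanish from every initial condition.
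\end{abstract}

\section{Introduction}
A power network that is stable for each fixed value of its inertia can lose stability when the inertia changes. A node that is light while it accelerates and heavy while it decelerates adds energy to every swing, and damping has to remove this energy. Since damping is supplied from limited power reserves, an operator needs to know how much of it is required. This paper answers that question when the nodes change their inertia independently and at unrestricted speed.

\emph{Literature Review:}
The variability of inertia under renewable generation is documented in~\cite{Ulbig} and modeled as a switched system in~\cite{HG18}. The works~\cite{HG19a,HG19b} learn invariant controllers for this model. Our starting point is~\cite{SHC}, which proves that every finite family of inertia modes admits an invariant controller, even a local one, with a common quadratic Lyapunov function. It leaves open how conservative this certificate is, and lists efficient design and AC dynamics as future work. The closest stability analysis is~\cite{Kasis}. For a broad class of power supply dynamics, it proves local stability when the growth rate of the inertia is bounded, and gives conditions under which variations at one bus cause instability. Other works model inertia as random~\cite{Guo} or switch the controller online~\cite{Feng}. To our knowledge, no exact threshold is available for general networks under arbitrary, independent inertia variations.

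Exact conditions under arbitrary switching are known for planar systems, where one can identify the most destabilizing signal~\cite{Boscain,Holcman}. That method applies to a single oscillator. It also applies to a network whose inertias all follow one scalar signal and are proportional to the damping, since such a network splits into oscillators. Independent inertias destroy this splitting. We handle them with an integral quadratic constraint~\cite{MR} shared by all nodes, in the spirit of the scale-free conditions of~\cite{PM}. Interval-by-interval derivations of such constraints appear for sampled-data links in~\cite{Cantoni}. We also use first-order reset elements~\cite{ZNT} and the idea, familiar from randomized Hamiltonian Monte Carlo~\cite{BRSS}, that resets at Poisson times act on average as friction.

\emph{Statement of Contributions:}
We study linear swing dynamics with a symmetric, positive semidefinite closed-loop coupling matrix $\Lap_K$ and a diagonal damping matrix $D_K$. The diagonal inertia matrix varies arbitrarily subject to $\zero\prec M(t)\preceq\tau D_K$. Our main result is that uniform exponential stability holds if and only if
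\[
\tau\Lap_K\prec\kappa D_K,\qquad \kappa\approx 3.0448 .
\]
Thus, independent variations cannot destabilize a network that uniformly withstands synchronized ones. Common quadratic Lyapunov functions give exactly the constant $1$ in place of $\kappa$, and hence ask for about $74\%$ more damping at the same maximum inertia. Necessity is a planar calculation, which uses inertias that approach zero and upper bounds that are proportional to the damping. The main work is sufficiency, which covers every subfamily of signals and yields a convex design procedure. For lossless AC dynamics, we show that $\kappa$ is also the local threshold. When the angle gain is negative semidefinite and the inequality holds with the constant $2$, we give a global energy function that does not involve the current inertia. We do not claim that $2$ is sharp.

\section{Problem Formulation}
Consider\footnote{We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\Ltwo=\Ltwo(\real)$. The space $\Hone$ consists of the functions in $\Ltwo$ with derivative in $\Ltwo$. The symbols $\prec,\preceq$ refer to the semidefinite order, and $(x;y)$ is a stacked vector. The Fourier transform is $\hat x(s)=\int x(t)e^{-st}dt$, with $s=\jj\nu$ and $\nu\in\real$. We set $(x)_+=\max\{x,0\}$.}
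a network of $n$ nodes with line susceptances $b_{ij}=b_{ji}\ge0$ and weighted Laplacian $\Lap$. As in~\cite{HG18,SHC}, the angle and frequency deviations obey
\[
\dot\theta=\omega,\qquad M(t)\dot\omega=-D\omega-\Lap\theta+u ,
\]
where $M(t)=\diag(m_i(t))$ and $D=\diag(d_i)$. The invariant controller $u=K_1\theta+K_2\omega$ gives
\begin{equation}\label{eq:closed}
M(t)\ddot\theta+D_K\dot\theta+\Lap_K\theta=0,\qquad \Lap_K=\Lap-K_1,\quad D_K=D-K_2 .
\end{equation}
We call $K=[K_1\;\;K_2]$ \emph{admissible} if $\Lap_K$ is symmetric positive semidefinite and $D_K$ is diagonal positive definite. This includes droop control, local restoring angle feedback, and the distributed controller of~\cite[Proposition III.1]{SHC}. All gains below are admissible.

For $\tau>0$, let $\Mc_\tau$ be the set of measurable diagonal signals with $\zero\prec M(t)\preceq\tau D_K$ and $M^{-1}$ locally bounded. It contains all switching sequences among finitely many modes that satisfy this bound. We call~\eqref{eq:closed} \emph{uniformly exponentially stable} over $\Mc_\tau$ if there are $C,\epsilon>0$ such that
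\[
|(\Lap_K\theta(t);\omega(t))|\le Ce^{-\epsilon t}\,|(\Lap_K\theta(0);\omega(0))|,\qquad t\ge0,
\]
for all $M\in\Mc_\tau$ and all solutions. If $\Lap_K\succ\zero$, this is exponential stability of the origin. Otherwise, the angles converge to a point of $\ker\Lap_K$. Our goal is to characterize this property.

We measure time in units of $\tau$, and rename $D_K^{1/2}\theta$ as $\theta$ and $(\tau D_K)^{-1}M$ as $M$. Then~\eqref{eq:closed} becomes
\begin{equation}\label{eq:norm}
M(t)\ddot\theta+\dot\theta+H\theta=0,\qquad 0<m_i(t)\le1,\qquad H=\tau D_K^{-1/2}\Lap_KD_K^{-1/2}.
\end{equation}
All proofs use these units. Let $\Lambda$ be the largest eigenvalue of $H$. In the variables $\omega=\dot\theta$, $p=H\theta$ and $z=\omega+p$,
\begin{equation}\label{eq:pz}
\dot p=H(z-p),\qquad \dot z=-M^{-1}z+\dot p .
\end{equation}
The function $V=|p|^2+|z|^2$ therefore satisfies, for every inertia signal,
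\begin{equation}\label{eq:growth}
\tfrac12\dot V=-z^\top(M^{-1}-H)z-p^\top Hp\le\Lambda V .
\end{equation}

\section{Exact Stability Threshold}
Section~\ref{sec:bounds} finds the limit of quadratic certificates and a destabilizing switching sequence. Section~\ref{sec:form} builds a quadratic form on signals from this sequence. We show that the network coupling makes the form positive (Section~\ref{sec:network}), whereas the dynamics of each node make it nonpositive (Section~\ref{sec:node}). Section~\ref{sec:main} combines these facts.

\subsection{Quadratic Certificates and Destabilizing Switching}\label{sec:bounds}

\begin{proposition}\longthmtitle{Limit of common quadratic Lyapunov functions}\label{prop:cqlf}
Let $\Lap_K\succ\zero$. There is a positive definite quadratic form with negative definite derivative along~\eqref{eq:closed} for every constant $M\in\Mc_\tau$ if and only if $\Lambda<1$.
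\end{proposition}
\begin{IEEEproof}
If $\Lambda<1$, use~\eqref{eq:growth}. Conversely, take $M=mI$ and restrict~\eqref{eq:pz} to the invariant plane given by an eigenvector of $H$ with eigenvalue $\Lambda$. Up to scaling, the form there is $z^2+2c_1zp+c_2p^2$. Half its derivative is $-z(z+c_1p)/m$ plus terms independent of $m$. Letting $m\to0$ forces $c_1=0$. For $m=1$ and $p=0$, half the derivative is then $(\Lambda-1)z^2$.
\end{IEEEproof}

For $\lambda>1/4$, set
\[
\beta_\lambda=\sqrt{\lambda-1/4},\qquad T_\lambda=\frac{\pi-\arctan(2\beta_\lambda)}{\beta_\lambda},\qquad
a_\lambda(t)=\frac{\sqrt\lambda}{\beta_\lambda}\,e^{-t/2}\sin\big(\beta_\lambda(T_\lambda-t)\big).
\]
The function $a_\lambda$ solves $\ddot x+\dot x+\lambda x=0$ with $x(0)=1$ and $\dot x(0)=0$. Its first positive zero is $T_\lambda$, which decreases with $\lambda$. We define $\kappa$ as the unique solution of
\begin{equation}\label{eq:kappa}
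\ln\kappa=T_\kappa ,
\end{equation}
and write $T=T_\kappa$ and $\beta=\beta_\kappa$. The difference $\ln\lambda-T_\lambda$ is about $-4.5\cdot10^{-4}$ at $\lambda=3.044$ and $1.0\cdot10^{-4}$ at $\lambda=3.045$. Hence
\begin{equation}\label{eq:num}
3.044<\kappa<3.045,\qquad 1.113<T<1.114 .
\end{equation}
These enclosures suffice for all the numerical estimates in the proofs.

\begin{proposition}\longthmtitle{Destabilization by two inertia modes}\label{prop:unstable}
If $\Lambda\ge\kappa$, then~\eqref{eq:closed} is not uniformly exponentially stable over $\Mc_\tau$. If $\Lambda>\kappa$, some periodic signal in $\Mc_\tau$ with two values produces an exponentially growing solution.
\end{proposition}
\begin{IEEEproof}
Take $M=m(t)I$ and restrict~\eqref{eq:pz} to the same plane as above. In each period, let $m=\varepsilon^2$ for a time $\varepsilon$, and then $m=1$ for a time $T_\Lambda$. By~\eqref{eq:growth}, the state is bounded during the first phase uniformly in $\varepsilon$. By~\eqref{eq:pz}, the transition map of this phase tends to $(p,z)\mapsto(p,0)$ as $\varepsilon\to0$. In the second phase, the solution from $(1,0)$ has $\omega=-a_\Lambda$ and $p=a_\Lambda+\dot a_\Lambda$. It ends with $p=-\sqrt\Lambda e^{-T_\Lambda/2}$. The spectral radius of the period map thus tends to $\sqrt\Lambda e^{-T_\Lambda/2}$. This limit exceeds $1$ if $\Lambda>\kappa$. It equals $1$ if $\Lambda=\kappa$, which excludes a uniform decay rate.
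\end{IEEEproof}

In the limit $\varepsilon\to0$, the light phase becomes a \emph{reset} of $z$ to zero. For $\Lambda=\kappa$, resetting every $T$ units of time sustains an oscillation, which we call the \emph{critical orbit}.

\subsection{A Quadratic Form Adapted to the Critical Orbit}\label{sec:form}
Define the following kernels on $[0,T]$, and set them to zero elsewhere:
\[
a=a_\kappa,\qquad g=-a'/\kappa,\qquad h(r)=e^ra(r),\qquad \chi=\kappa a-h,\qquad \psi(r)=\int_r^T\chi .
\]
Their derivatives are taken within $[0,T]$. Since $e^T=\kappa$, we have $a(T)=0$, $a'(T)=-1$ and, with $\delta=T-r$,
\begin{equation}\label{eq:explicit}
g(r)=\frac{e^{-r/2}\sin\beta r}{\beta},\qquad g'=a-g,\qquad h(r)=\kappa g(\delta),\qquad
\chi(r)=\frac{2\kappa}{\beta}\sinh\frac\delta2\,\sin\beta\delta .
\end{equation}
All five kernels are nonnegative, $g(r)\le r$, and both $a$ and $\chi=(\kappa-e^r)a$ decrease. The functions $a$ and $g$ solve $x''+x'+\kappa x=0$, while $h''-h'+\kappa h=0$. It follows that
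\begin{equation}\label{eq:psi}
\psi''+\psi'+\kappa\psi=2h ,
\end{equation}
because both sides vanish at $T$ and have the same derivative. Now $\chi(0)=\kappa-1$, $\chi'(0)=-1$ and $\int h=1$. Evaluating~\eqref{eq:psi} at $0$, integrating~\eqref{eq:psi}, and integrating $((a')^2+\kappa a^2)'=-2(a')^2$ give, respectively,
\begin{equation}\label{eq:masses}
\psi(0)=1,\qquad \int\psi=\frac4\kappa-1<0.315,\qquad \int h^2=\frac{\kappa-1}2 .
\end{equation}

\begin{lemma}\longthmtitle{Kernel estimates}\label{lem:kernel}
Let $\alpha=8/3$, $J(\ell)=\int_\ell^\infty h^2$ and $\gamma(\ell)=\psi(\ell)/g(\ell)$. For $0<\ell<T$,
\begin{subequations}
\begin{align}
\gamma(\ell)\int_0^\ell(g'+\alpha g)^2&\le1.05, \label{eq:ka}\\
\frac T\ell\int_\ell^T(\alpha\psi-\chi)^2&\le0.27\,\gamma(\ell), \label{eq:kb}\\
\frac T\ell J(\ell)&\le1.5\,\big(J(\ell)+\gamma(\ell)\big). \label{eq:kc}
\end{align}
\end{subequations}
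\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:explicit}, $\chi$ is log-concave. Hence $\psi/\chi$ is nonincreasing and at most $1/(\kappa-1)<1/2$. Also,
\[
\frac{\chi(r)}{\delta^2}=\kappa\prod_{k\ge1}\Big(1+\frac{\delta^2}{4\pi^2k^2}\Big)\Big(1-\frac{\beta^2\delta^2}{\pi^2k^2}\Big)
\]
decreases in $\delta\in(0,T]$, because $\beta>1/2$ and $\beta T<\pi$. So $\psi(r)/\delta^3$ decreases in $\delta$ too. Together, these facts give
\begin{equation}\label{eq:shape}
\chi\ge2\psi,\qquad \psi\le e^{-2r},\qquad \chi\le\kappa\delta^2,\qquad \psi\ge\delta\chi/3,\qquad \psi\ge(\delta/T)^3 .
\end{equation}

For~\eqref{eq:ka}, note that $(g/\psi)'\ge(g'+2g)/\psi=(a+g)/\psi$. By the Cauchy--Schwarz inequality,
\[
(g'+\alpha g)^2=\big(a+\tfrac53g\big)^2\le(a+g)\big(a+\tfrac{25}9g\big)\le e^{-2r}\big(1+\tfrac{25}9r\big)\,(g/\psi)' .
\]
The factor multiplying $(g/\psi)'$ has maximum $\frac{25}{18}e^{-7/25}<1.05$. Integration over $[0,\ell]$ gives~\eqref{eq:ka}.

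For~\eqref{eq:kb}, we claim that $(\alpha\psi-\chi)^2\le0.241\chi$. Where $\chi\ge\alpha\psi$, \eqref{eq:shape} gives
\[
(\chi-\alpha\psi)^2\le\chi^2\big(1-\tfrac89\delta\big)^2\le\kappa\delta^2\big(1-\tfrac89\delta\big)^2\chi\le\kappa\big(\tfrac9{32}\big)^2\chi\le0.241\chi .
\]
Elsewhere, $0<\alpha\psi-\chi\le\chi/3$, and $\chi/9\le(\kappa-1)/9<0.241$. Integrate the claim and use $g(\ell)\le\ell$ and $0.241T<0.27$.

For~\eqref{eq:kc}, let $\delta=T-\ell$, so that $J(\ell)=\int_0^\delta(\kappa g)^2$. The function $\kappa g$ is unimodal, with values $0$ at $0$ and $1$ at $T$. Thus $\int_0^\delta((\kappa g)^2-1)$ first decreases and then increases in $\delta$. It is nonpositive at both endpoints, since $(\kappa-1)/2<T$. Hence $J(\ell)\le\delta$. Next, $\delta^2-T^3\delta+T^4/3\ge0$ because $T^2<4/3$. Therefore
\[
\big(\tfrac23T-\ell\big)J(\ell)\le(\delta-T/3)_+\,\delta\le(\delta/T)^3\le\psi(\ell)\le\ell\gamma(\ell),
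\]
which is~\eqref{eq:kc}.
\end{IEEEproof}

Given real scalar signals $p\in\Hone$ and $\omega\in\Ltwo$, set
\[
z=\omega+p,\qquad v=\kappa\omega-\dot p,\qquad \sigma=-\dot\omega-z ,
\]
where $\sigma$ is a distribution. Define $y,w,f$ by
\[
\hat y=\hat z+\hat\chi(-s)\hat\sigma,\qquad \hat w=\hat z-\hat h(-s)\hat\sigma,\qquad \hat f=\frac{s}{s+\alpha}\,\hat v ,
\]
and let
\begin{equation}\label{eq:Q}
\Q(p,\omega)=\langle y,v\rangle+\tfrac15\|w\|^2-\tfrac{24}{25}\|f\|^2 .
\end{equation}
Since $\hat\chi$ and $\hat h$ are $O(1/(1+|\nu|))$, $\Q$ is a bounded quadratic form on $\Hone\times\Ltwo$. The signal $v$ measures how far the rest of the network differs from a spring of stiffness $\kappa$. The signal $w$ compares $z$ with the critical waveform leading up to each reset. Both vanish on the critical orbit, which is why the rough constants of Lemma~\ref{lem:kernel} cause no loss in the threshold.

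\subsection{Positivity along the Network Eigenvectors}\label{sec:network}

\begin{proposition}\longthmtitle{Coupling inequality}\label{prop:freq}
There is an absolute constant $c_0>0$ such that, if $0\le\lambda\le\kappa$ and $(p,\omega)\in\Hone\times\Ltwo$ satisfies $\dot p=\lambda\omega$, then
\[
\Q(p,\omega)\ge c_0(\kappa-\lambda)^2\big(\|p\|^2+\|\omega\|^2\big).
\]
In particular, $\Q(0,\omega)\ge0$ for every $\omega\in\Ltwo$.
\end{proposition}
\begin{IEEEproof}
Let $\Delta=\kappa-\lambda$ and $\xi=\nu^2$. By symmetry, we take $\nu>0$.

\emph{Step 1: the symbol of $\Q$.} The differential equations of the kernels give
\[
\hat a(s)=\frac{s+1+e^{-sT}}{s^2+s+\kappa},\qquad \hat h(-s)=\frac{\kappa e^{sT}-s}{s^2+s+\kappa},\qquad \hat\chi(-s)=1+s\hat\psi(-s).
\]
After division by $\hat\omega/s$, the transforms of $p,\omega,\sigma,v$ are $\lambda$, $s$, $-(s^2+s+\lambda)$, $\Delta s$. Those of $y$ and $w$ are then
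\[
-s^2-s\hat\psi(-s)(s^2+s+\lambda)\qquad\text{and}\qquad W=\lambda(1+e^{sT})+\Delta se^{sT}\hat a(s).
\]
By Plancherel's theorem, it suffices to prove $S\ge c_0\Delta^2(\lambda^2+\xi)$, where
\begin{equation}\label{eq:S}
S=\tfrac15|W|^2+\lambda\Delta\xi\,(R-\re\hat\psi)+\Delta^2\xi\,G
\end{equation}
and
\[
R=-\frac1\kappa\re\big[(s^2+s)\hat\psi(-s)\big],\qquad G=R-\frac{0.96\,\xi}{\xi+\alpha^2}.
\]
Note that $\re\hat\psi<0.315$ by~\eqref{eq:masses}.

\emph{Step 2: bounds on $R$ and $G$.} Two integrations by parts give
\begin{equation}\label{eq:Rint}
R=\frac1\kappa\int_0^T(\chi-\chi')(r)\,(1-\cos\nu r)\,dr .
\end{equation}
Since $(\chi-\chi')(r)=\kappa(a(r)-a'(r)-a(T-r))$, we also have
\begin{equation}\label{eq:Rclosed}
R=\re\big[(s-1+e^{sT})\hat a(s)\big]=\frac{\xi(\xi-\kappa)+2\xi\cos\nu T+2\nu\sin\nu T}{(\xi-\kappa)^2+\xi}.
\end{equation}
Expanding~\eqref{eq:Rclosed} gives $R=R_1\xi-R_2\xi^2+O(\xi^3)$, with
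\[
R_1=\frac{2+2T-\kappa}{\kappa^2}>0.1273,\qquad R_2=\frac{T^2+T^3/3-1-(2\kappa-1)R_1}{\kappa^2}<0.006 .
\]
The weight in~\eqref{eq:Rint} is nonnegative, and $1-\cos x\ge x^2/2-x^4/24$. Hence, for all $\xi$,
\begin{equation}\label{eq:Rlow}
R\ge0.127\xi-0.006\xi^2 .
\end{equation}
Thus $G\ge\xi G_0(\xi)$, where $G_0(\xi)=0.127-0.006\xi-0.96/(\xi+\alpha^2)$ is concave. We have $G_0(0)=-0.008$, $G_0(1)>0$, and $G_0(3),G_0(7)>0.01$. So $G\ge-0.008\,\xi(1-\xi)\ge-0.002$ on $[0,1]$, $G\ge0$ on $[1,3]$, and $G\ge0.03$ on $[3,7]$. On $[3,7]$, \eqref{eq:Rlow} also gives $R\ge0.327$.

For $\xi\ge7$, insert $2\xi\cos\nu T+2\nu\sin\nu T\ge-2\xi-1$ in~\eqref{eq:Rclosed} to get
\[
1-R\le\frac{\kappa^2+1}{(\xi-\kappa)^2+\xi}\le\frac{10.3}{1.5(\xi+\alpha^2)}\le\frac{\alpha^2}{\xi+\alpha^2}.
\]
Then $R\ge\xi/(\xi+\alpha^2)>0.49$ and $G>0.01$.

For every $\xi\ge3$, we conclude that $R>\re\hat\psi$ and $S\ge0.01\Delta^2\xi$. This settles that range, since $\lambda^2\le4\xi$ there.

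\emph{Step 3: the range $\xi\le3$.} Let $\mu_k=\int_0^Ta(r)(T/2-r)^kdr$. For a polynomial $q$, integration by parts gives $\int_0^T a\,(q''-q'+\kappa q)=q(T)+q(0)-q'(0)$. Hence
\[
\mu_0=\frac2\kappa>0.656,\qquad \mu_1=\frac{\kappa-2}{\kappa^2}<0.113,\qquad \mu_2=\frac{T^2/2+T-2\mu_0-2\mu_1}{\kappa}<0.065 .
\]
Write $e^{sT/2}\hat a(s)=A_c+\jj A_s$. Then $A_c\ge\mu_0-\xi\mu_2/2>0.558$. As $a$ decreases,
\[
A_s=\int_0^{T/2}\big(a(T/2-r)-a(T/2+r)\big)\sin\nu r\,dr\le\mu_1\nu .
\]
Set $c=\cos(\nu T/2)>0.56$, $X=\lambda c$ and $Y=\nu\Delta$. Then $|W|^2=(2X-A_sY)^2+A_c^2Y^2$, and~\eqref{eq:S} and~\eqref{eq:Rlow} give
\[
S\ge0.8X^2-BXY+\big(A_c^2/5+G\big)Y^2,\qquad
B=0.8\mu_1\nu+\frac{\nu(0.315-0.127\xi+0.006\xi^2)}{c}.
\]
For $\xi\le2$, the last numerator is at most $\nu(0.315-0.115\xi)\le0.201$, and $c>0.7$. For $2\le\xi\le3$, it is at most $0.085\sqrt3$. In both cases $B<0.43$. Moreover, $A_c^2/5+G>0.06$. Since $X,Y\ge0$,
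\[
S\ge0.8X^2-0.43XY+0.06Y^2 .
\]
This form is positive definite, as $0.43^2<4\cdot0.8\cdot0.06$. The result follows from $c>0.56$ and $\Delta\le\kappa$.
\end{IEEEproof}

\subsection{Nonpositivity along the Node Dynamics}\label{sec:node}
We first treat a node that has maximum inertia except for resets at arbitrary times.

\begin{lemma}\longthmtitle{Inequality under resets}\label{lem:reset}
Let $p\in\Hone$ and $t_1<\dots<t_N$, with $N\ge0$. Let $z\in\Ltwo$ satisfy $\dot z=-z+\dot p$ away from these times, with $z(t_k^+)=0$. Then $\Q(p,z-p)\le0$.
\end{lemma}
\begin{IEEEproof}
Put $\omega=z-p$, $z_k=z(t_k^-)$, $p_k=p(t_k)$, $t_0=-\infty$ and $p_0=0$. Let $I_k=(t_{k-1},t_k)$ have length $\ell_k$. The distribution $\sigma$ consists of masses $z_k$ at the times $t_k$, so
\[
y(t)=z(t)+\sum_kz_k\chi(t_k-t),\qquad w(t)=z(t)-\sum_kz_kh(t_k-t).
\]
Define $y_0,w_0$ on $I_k$ by keeping only the $k$th term of each sum, and let $y_0=w_0=z$ after $t_N$.

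\emph{Step 1: an identity.} On $I_k$, regard the signals as functions of $r=t_k-t$. Then $\omega'=z$ and $z'=z-\kappa\omega+v$. Using~\eqref{eq:psi} and the equation of $g$,
\begin{subequations}
\begin{align}
\tfrac12(z^2+\kappa\omega^2)'&=z^2+zv, \label{eq:i1}\\
(\chi z-\kappa\psi\omega)'&=\chi v-2hz, \label{eq:i2}\\
(g'z+\kappa g\omega)'&=g'v\qquad(r<T). \label{eq:i3}
\end{align}
\end{subequations}
The pair $(z,\omega)$ equals $(z_k,z_k-p_k)$ at $r=0$ and $(0,-p_{k-1})$ at $r=\ell_k$. Also,
\[
w_0^2+y_0v=z^2+zv+z_k(\chi v-2hz)+z_k^2h^2 .
\]
Integrating with~\eqref{eq:i1}, \eqref{eq:i2} and~\eqref{eq:masses} yields
\begin{equation}\label{eq:interval}
\int_{I_k}(w_0^2+y_0v)=\frac\kappa2(p_{k-1}^2-p_k^2)-J(\ell_k)z_k^2+\kappa\psi(\ell_k)z_kp_{k-1}.
\end{equation}
By~\eqref{eq:i1}, the integral over $(t_N,\infty)$ is $\kappa p_N^2/2$. The terms in $p_k^2$ therefore cancel when we add all the intervals.

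The last two terms of~\eqref{eq:interval} vanish if $\ell_k\ge T$. From now on, sums run over the indices with $\ell_k<T$. For these indices, \eqref{eq:i3} gives
\[
\kappa g(\ell_k)p_{k-1}=-z_k-\int_0^{\ell_k}g'(r)v(t_k-r)\,dr .
\]
Let $\Gamma_k=\gamma(\ell_k)g$ on $[0,\ell_k]$ and $\Gamma_k=\psi$ on $[\ell_k,T]$. This function is continuous and vanishes at $0$ and $T$. Adding the intervals and restoring the terms of $y-y_0$, we obtain
\begin{equation}\label{eq:identity}
\|w_0\|^2+\langle y,v\rangle=-Z-\sum_kz_k\int_0^T\Gamma_k'(r)v(t_k-r)\,dr,\qquad
Z=\sum_k\big(J(\ell_k)+\gamma(\ell_k)\big)z_k^2 .
\end{equation}

\emph{Step 2: estimate of the remainder.} Write $v=f+\alpha\eta$, where $\hat\eta=\hat v/(s+\alpha)$ and $\dot\eta=f$. After integration by parts, the integral in~\eqref{eq:identity} becomes $\int_0^T(\Gamma_k'+\alpha\Gamma_k)(r)f(t_k-r)\,dr$. The right-hand side of~\eqref{eq:identity} is thus $-Z-\langle F_1+F_2,f\rangle$, and $w=w_0-F_3$, where
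\begin{align*}
F_1(t)&=\sum_kz_k\gamma(\ell_k)\big[(g'+\alpha g)\mathbf 1_{(0,\ell_k)}\big](t_k-t),\\
F_2(t)&=\sum_kz_k\big[(\alpha\psi-\chi)\mathbf 1_{(\ell_k,T)}\big](t_k-t),\\
F_3(t)&=\sum_kz_k\big[h\,\mathbf 1_{(\ell_k,T)}\big](t_k-t).
\end{align*}
The terms of $F_1$ have disjoint supports, so $\|F_1\|^2\le1.05Z$ by~\eqref{eq:ka}. An index $k$ contributes to $F_2(t)$ or $F_3(t)$ only if $I_k\subset(t,t+T)$. The lengths of these intervals add up to at most $T$. Over such indices, the Cauchy--Schwarz inequality gives $(\sum x_k)^2\le T\sum x_k^2/\ell_k$ for any reals $x_k$. Integrating in $t$ and using~\eqref{eq:kb} and~\eqref{eq:kc}, we get $\|F_2\|^2\le0.27Z$ and $\|F_3\|^2\le1.5Z$.

Finally, $\frac15\|w\|^2\le\|w_0\|^2+\frac14\|F_3\|^2$ and $(\sqrt{1.05}+\sqrt{0.27})^2<2.4$. Hence
\[
\langle y,v\rangle+\tfrac15\|w\|^2\le-\tfrac58Z+\sqrt{2.4Z}\,\|f\|\le\tfrac{24}{25}\|f\|^2 ,
\]
as claimed.
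\end{IEEEproof}

A general inertia signal acts as an average of reset patterns, which gives the next result.

\begin{proposition}\longthmtitle{Inequality under variable inertia}\label{prop:node}
Let $m:\real\to(0,1]$ be measurable, bounded away from zero, and equal to $1$ outside a bounded interval. If $p,\omega\in\Hone$ satisfy $m\dot\omega=-\omega-p$, then $\Q(p,\omega)\le0$.
\end{proposition}
\begin{IEEEproof}
Since $\dot z=-z/m+\dot p$,
\[
z(t)=\int_{-\infty}^t\exp\Big(-\int_r^t\frac1m\Big)\dot p(r)\,dr .
\]
Let $\Pi$ be a Poisson process with intensity $1/m-1$. It has finitely many points almost surely. Keeping $p$ fixed, the solution with resets at the points of $\Pi$ is
\[
z_\Pi(t)=\int_{-\infty}^te^{-(t-r)}\,\mathbf 1\{\Pi\cap(r,t]=\emptyset\}\,\dot p(r)\,dr .
\]
It is dominated by a deterministic function in $\Ltwo$. The indicator has mean $\exp(-\int_r^t(1/m-1))$, so $\mathbb E z_\Pi=z$. Since $\Q$ is a bounded quadratic form,
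\[
\mathbb E\,\Q(p,z_\Pi-p)=\Q(p,\omega)+\mathbb E\,\Q(0,z_\Pi-z).
\]
The left-hand side is nonpositive by Lemma~\ref{lem:reset}. The last term is nonnegative by Proposition~\ref{prop:freq}.
\end{IEEEproof}

\subsection{Stability of the Switched Network}\label{sec:main}

\begin{theorem}\longthmtitle{Exact threshold under independent inertia variations}\label{thm:main}
Let $K$ be admissible and $\tau>0$. System~\eqref{eq:closed} is uniformly exponentially stable over $\Mc_\tau$ if and only if
\begin{equation}\label{eq:main}
\tau\Lap_K\prec\kappa D_K .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Condition~\eqref{eq:main} means $\Lambda<\kappa$, so necessity is Proposition~\ref{prop:unstable}. Assume $\Lambda<\kappa$. The constants $C_i$ below depend only on $H$.

Fix an inertia signal, an initial state and a horizon $t_f$. Subtracting a constant vector of $\ker H$ from $\theta$, we may assume $|\theta(0)|\le C_1|p(0)|$. Replace $M$ by $I$ outside $[0,t_f]$. Then $p$ and $\omega$ decay exponentially after $t_f$. For $t<0$, define
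\[
\theta(t)=\varphi(t)\big(\theta(0)+t\omega(0)-\tfrac12t^2z(0)\big),\qquad \omega=\dot\theta,\qquad p=-\dot\omega-\omega ,
\]
where $\varphi$ is a fixed smooth function equal to $1$ near $0$ and to $0$ for $t\le-1$. The signals $p$ and $\omega$ are continuous at $0$, belong to $\Hone$, and satisfy $M\dot\omega=-\omega-p$ on $\real$. Moreover, $p=H\theta+\zeta$, where $\zeta$ is supported in $[-1,0]$ and has $\Hone$ norm at most $C_2\sqrt{V(0)}$.

Extend $\Q$ to vector signals by summing over components. Proposition~\ref{prop:node}, applied at each node, gives $\Q(H\theta+\zeta,\omega)\le0$. The extended form is built from scalar filters and inner products, so it is invariant under constant orthogonal changes of coordinates. Proposition~\ref{prop:freq}, applied in an eigenbasis of $H$, gives
\[
\Q(H\theta,\omega)\ge c_0(\kappa-\Lambda)^2\mathcal N^2,\qquad \mathcal N^2=\|H\theta\|^2+\|\omega\|^2<\infty .
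\]
The $\Hone$ norm of $H\theta$ is at most $\kappa\mathcal N$. Since $\Q$ is bounded, the two inequalities imply
\[
c_0(\kappa-\Lambda)^2\mathcal N^2\le C_3\big(\mathcal N\sqrt{V(0)}+V(0)\big).
\]
Hence $\mathcal N^2\le C_4V(0)$. As $t_f$ is arbitrary, every solution of~\eqref{eq:norm} satisfies $\int_0^\infty V\le C_5V(0)$.

We conclude with the argument of Datko~\cite{Datko}. The integral bound and~\eqref{eq:growth} give $V(t)\le C_6V(0)$ for all $t\ge0$. Since $\Mc_\tau$ is invariant under time shifts, $V(t)\le C_6V(r)$ for $0\le r\le t$. Integrating in $r$ gives $tV(t)\le C_5C_6V(0)$. So $V$ is at least halved over every interval of length $2C_5C_6$.
\end{IEEEproof}

\begin{remark}\longthmtitle{A universal damping ratio}
At the maximum inertia $M=\tau D_K$, an eigenvalue $\lambda>0$ of $H$ gives the polynomial $s^2+s+\lambda$, with damping ratio $1/(2\sqrt\lambda)$. Condition~\eqref{eq:main} asks that all these ratios exceed $1/(2\sqrt\kappa)\approx0.2865$. One modal analysis thus decides stability over all of $\Mc_\tau$. The corresponding value in Proposition~\ref{prop:cqlf} is $1/2$. \oprocend
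\end{remark}

\begin{remark}\longthmtitle{Role of the nodal structure}
In an eigenbasis of $H$, the inertia is a full symmetric matrix with $\zero\prec M(t)\preceq I$. This information alone cannot give a constant above $1$. Indeed, let $H=\lambda I$ with $\lambda>1$, and $\theta=(\cos\nu t;\sin\nu t)$. Then~\eqref{eq:norm} holds if $M(t)$ has the matrix
\[
\begin{bmatrix}\lambda/\nu^2&1/\nu\\ 1/\nu&1-\lambda/\nu^2\end{bmatrix}
\]
in the orthonormal frame $(\theta,\dot\theta/\nu)$. For large $\nu$, its eigenvalues lie in $(0,1)$. This is why the proof evaluates one form in both the nodal basis and the eigenbasis. \oprocend
\end{remark}

We now return to physical units and state the consequence for design.

\begin{corollary}\longthmtitle{Controller design from inertia bounds}\label{co:design}
Let $\overline M\succ\zero$ be diagonal and $K$ admissible. If, for some $\tau>0$,
\begin{equation}\label{eq:lmi}
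\overline M\preceq\tau(D-K_2),\qquad \zero\preceq\tau(\Lap-K_1)\prec\kappa(D-K_2),
\end{equation}
then~\eqref{eq:closed} is uniformly exponentially stable over all inertia signals with $\zero\prec M(t)\preceq\overline M$. If $D_K=\rho\overline M$ with $\rho>0$, this stability property holds if and only if
\[
\rho^2>\lambda_{\max}\big(\overline M^{-1}\Lap_K\big)/\kappa .
\]
\end{corollary}
\begin{IEEEproof}
The signals in question belong to $\Mc_\tau$. If $D_K=\rho\overline M$, they form exactly the set $\Mc_{1/\rho}$. Apply Theorem~\ref{thm:main}.
\end{IEEEproof}

For fixed $\tau$, the constraints~\eqref{eq:lmi} are linear matrix inequalities in a symmetric $K_1$ and a diagonal $K_2$. Fitting $K$ to optimal trajectories by least squares, as in~\cite{SHC}, is a convex problem under these constraints. It remains convex when a communication pattern is imposed on $K_1$.

\section{Nonlinear AC Power Flow}
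For lossless lines, fixed voltage magnitudes and constant injections $P^0$, the closed loop is
\begin{equation}\label{eq:ac}
M(t)\ddot\theta+D_K\dot\theta+\nabla U(\theta)=0,\qquad
U(\theta)=-\sum_{i<j}b_{ij}\cos(\theta_i-\theta_j)-\theta^\top P^0-\tfrac12\theta^\top K_1\theta .
\end{equation}
We normalize as in~\eqref{eq:norm} and rename $\tau U(D_K^{-1/2}\theta)$ as $U(\theta)$. With $p=\nabla U(\theta)$ and $z=\omega+p$,
\begin{equation}\label{eq:acz}
\dot\theta=z-p,\qquad \dot z=-M^{-1}z+\dot p,\qquad \dot p=\nabla^2U(\theta)\,\omega .
\end{equation}
When $K_1=\zero$, definiteness and stability in the next statement are understood modulo a uniform rotation of the physical angles.

\begin{corollary}\longthmtitle{Local threshold for the AC dynamics}
Let $\theta^*$ be an equilibrium with $H^*=\nabla^2U(\theta^*)\succ\zero$. If $\lambda_{\max}(H^*)<\kappa$, it is locally exponentially stable, uniformly over $\Mc_\tau$. If $\lambda_{\max}(H^*)>\kappa$, it is unstable for some periodic signal in $\Mc_\tau$.
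\end{corollary}
\begin{IEEEproof}
In the coordinates $(\theta-\theta^*,z)$, system~\eqref{eq:acz} is the linear system associated with $H^*$ plus a second-order remainder that does not involve $M$. The first claim follows from Theorem~\ref{thm:main}, variation of constants and Gronwall's inequality. For the second, the signal of Proposition~\ref{prop:unstable} gives a smooth period map whose derivative at the equilibrium has spectral radius above $1$.
\end{IEEEproof}

For large disturbances, the usual energy is unsuitable because it jumps with the inertia. The next result replaces its kinetic part.

\begin{theorem}\longthmtitle{An energy function for all inertia signals}
Let $K$ be admissible, with $K_1\preceq\zero$ and $\tau\Lap_K\prec2D_K$. For every $M\in\Mc_\tau$, the function
\[
E=3U(\theta)+\sum_{i=1}^n(\omega_iz_i)_+
\]
satisfies $\dot E\le-(2-\Lambda)|\omega|^2$ almost everywhere along~\eqref{eq:acz}. On every solution along which $U$ is bounded below, $\omega\to0$ and $\nabla U(\theta)\to0$. This covers all solutions if $K_1\prec\zero$ or $P^0=0$.
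\end{theorem}
\begin{IEEEproof}
In physical units, the Hessian of the trigonometric term in~\eqref{eq:ac} lies between $-\Lap$ and $\Lap$. As $K_1\preceq\zero$, we get $-H\preceq\nabla^2U\preceq H$ in normalized units. Hence solutions exist for all times and $|\dot p|\le\Lambda|\omega|$.

Node $i$ contributes $3(z_i-\omega_i)\omega_i+\frac{d}{dt}(\omega_iz_i)_+$ to $\dot E$. At almost every time with $\omega_iz_i\le0$, the last derivative vanishes, and the contribution is at most $-3\omega_i^2$. If $\omega_iz_i>0$, then $z_i(z_i+\omega_i)>0$. Since $m_i\le1$, the contribution is
\[
3(z_i-\omega_i)\omega_i-\frac{z_i(z_i+\omega_i)}{m_i}+\omega_i\dot p_i\le-p_i^2-2\omega_i^2+\omega_i\dot p_i .
\]
Summing gives $\dot E\le-2|\omega|^2+|\omega||\dot p|\le-(2-\Lambda)|\omega|^2$.

If $U$ is bounded below along the solution, so is $E$. Then $\omega$ and $\dot p$ are square integrable on $[0,\infty)$. By~\eqref{eq:acz},
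\[
|z_i(t)|\le e^{-t}|z_i(0)|+\int_0^te^{-(t-r)}|\dot p_i(r)|\,dr ,
\]
so $z$ is square integrable and tends to zero. Both $p=z-\omega$ and $\dot p$ are then square integrable, which implies $p\to0$ and $\omega\to0$. Finally, $U$ is bounded below on $\real^n$ if $K_1\prec\zero$ or $P^0=0$.
\end{IEEEproof}

\section{Conclusions and Future Work}
For linear swing dynamics with symmetric, positive semidefinite coupling and local damping, we have found the exact condition for uniform exponential stability when the nodal ratios of inertia to damping vary independently in $(0,\tau]$. It depends on the network through one eigenvalue and exceeds the threshold of quadratic certificates by the factor $\kappa\approx3.0448$. For lossless AC networks, the same constant governs local stability, and the constant $2$ suffices for global convergence under restoring angle feedback. The best global constant remains open. So do the exact thresholds under positive lower bounds on the inertia, under upper bounds that are not proportional to the damping, and in the presence of governor dynamics or line losses.

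\end{document}
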